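\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\unit}{\mathbf{e}}

\title{Paying to Be Fair: Minimax Cost Bounds\\ for Learning Equitable Policies with Tabular Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Before an agency can allocate a scarce benefit equitably, it must learn whom the benefit helps, and it pays for each observation. Chohlas-Wood et al.\ asked how the cost of such a pilot depends on context probabilities, prices, reward ranges, the budget, and preferences for spending parity. We give matching forms of upper and lower bounds for bounded tabular rewards, with known context probabilities and prices. Preferences may be any known concave function of $m$ linear summaries of the policy, such as spending on possibly overlapping groups. In every instance, the minimax cost of an adaptive experiment is bounded on both sides by one quantity: the cost of a fixed design that compares the hardest pair of near-optimal policies. The bounds differ by a factor $\log(1/\delta)$ for failure probability $\delta$, and by a rescaling of the ranges and noise levels. The rescaling is polynomial in $m$, depends on nothing else, and is a universal constant when every context is sufficiently rare. Suppose further that a free action is available and that the ranges within each context share a midpoint. We then obtain an explicit concave program for the cost of plain reward maximization under a budget. At fixed confidence, adding such preferences costs no more than tightening the target accuracy by a universal constant, whatever the number of groups.
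\end{abstract}

\section{Introduction}

Public agencies often use experiments to decide who should receive a limited service. The theory of these experiments mostly counts participants. For an agency, however, the limiting resource is often money, and observations can differ in price by orders of magnitude.

Consider the program studied by Chohlas-Wood, Coots, Zhu, Brunskill and Goel~\cite{source}, in which a public defender offers clients rides to court. Observing an unassisted client is free, while a ride costs more the farther away the client lives. The eventual policy must fit a budget, and stakeholders want it to balance court appearances against equal spending across groups. Those authors show how to compute such a policy, and they bound the number of samples needed to learn it.

Two questions remain. First, how much must the pilot cost? For tabular rewards, they give an upper bound proportional to the sum of all prices, and a lower bound for uniform prices and contexts without parity preferences. They leave open how probabilities, prices, reward ranges, budgets and parity interact~\cite[Section 5.2]{source}. Second, does a preference for equity make learning harder? Their upper bounds are the same with and without parity, but equal upper bounds do not show that two problems are equally hard.

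We address both questions for bounded tabular rewards and known concave preferences over how actions are allocated. Theorem~\ref{thm:main} bounds the minimax cost, over all adaptive experiments, above and below by one explicit quantity. It applies to every choice of probabilities, prices, ranges, budget and parity weights. At fixed confidence, the two bounds differ only by a rescaling of the ranges and noise levels, by a factor polynomial in the number of budget and parity terms. There is no loss, even logarithmic, in the number of contexts, the number of actions, or the accuracy. The quantity involves only \emph{pairs} of policies: in this sense, searching all policies adaptively costs as much as a conservative comparison of the two that are hardest to compare.

Theorem~\ref{thm:free} concerns programs with a free control action, where the ranges within each context share a midpoint. There, no concave preference makes learning more expensive than reward maximization at a constant multiple of the same accuracy. The constant is universal.

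Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:bounds} states the bounds. Section~\ref{sec:alg} presents the experiment that attains them, and Section~\ref{sec:discussion} discusses their limits. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

Our results connect to research on fair policy learning, pure exploration, and costly observations.

Chzhen et al.~\cite{chzhen} treat the spending parity of~\cite{source} as a knapsack constraint and bound cumulative regret. Our objective is instead the money spent before a policy is chosen. Liu et al.~\cite{liu} study the sampling effort needed to verify fairness requirements that depend on unknown outcome distributions. Spending parity can be computed without data, so it affects our problem only by changing which rewards matter.

With equal prices, minimax sample sizes are known for selecting one near-optimal arm~\cite{evendar,mannor}. There are extensions to selecting several arms~\cite{zhou} or a matroid basis~\cite{chen}. Casacuberta and Hardt~\cite{casacuberta} show that allocation needs fewer samples when treatment effects are smoothly distributed. Shahverdikondori et al.~\cite{active} let the learner choose contexts, and find that a context of probability $p$ should be sampled in proportion to $p^{2/3}$. The same exponent appears here, where budgets and preferences also couple the contexts. In general linear problems, Gaussian widths govern fixed designs~\cite{katz,maiti}, but adaptive designs can do polynomially better~\cite{maiti}. Those results therefore do not supply the adaptive lower bounds we need.

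Unequal prices have been studied for identifying a best arm and for related pairwise tasks, with guarantees that depend on the gaps between arms~\cite{kanarios,wu,licheung}. That work constrains or minimizes spending during the experiment. In our problem the policy being learned is also subject to a budget and to parity preferences.

We borrow several techniques. Power regularizers for bandits come from Audibert and Bubeck~\cite{audibert}, and our analysis uses a self-bounding argument like that of Zimmert and Seldin~\cite{zimmert}. Rouyer and Seldin~\cite{rouyer} use the power $2/3$ when observation is decoupled from play, and Seldin et al.~\cite{seldin} study paid observations. Describing a minimax risk through a hardest pair goes back at least to Donoho and Liu~\cite{donoho}. Our lower bounds use Assouad's method, together with Auerbach bases as in $\ell_1$ row sampling~\cite{dasgupta}. We also use vertex rounding in the style of Beck and Fiala~\cite{beck}.

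\section{Pricing a Pilot Program}\label{sec:setup}

\subsection{Motivating Example}\label{sec:example}

Suppose clients fall into $n$ equally likely types. A ride costs $c$, and the permanent program can afford rides for a fraction $\beta$ of clients. The design in~\cite{source} spends on the order of $nc\log(n)/\eps^2$ to find an $\eps$-optimal policy at fixed confidence, whatever the value of $\beta$.

But an error about the effect of a ride matters only for those clients who might receive one. We will see that, for small $\eps$, the minimax cost without parity preferences is of order $nc\beta^2/\eps^2$. The same amount suffices with them. For a program that serves one client in twenty, the factor $\beta^2$ is $1/400$.

\subsection{Policies, Preferences, and Experiments}

There are finitely many contexts $x$, with known probabilities $p_x>0$, and finitely many actions $a$. We call a pair $i=(x,a)$ a \emph{cell}, write $p_i=p_x$, and let $N$ be the number of cells. We identify a randomized policy $\pi$ with the vector $z\in\RR^N$ given by $z_i=p_x\Pr(\pi(x)=a)$.

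One observation of cell $i$ has a known price $c_i\ge0$. It returns an independent reward in $[r_i-\sigma_i,r_i+\sigma_i]$ with mean $r_i+\theta_i$. The vector $\theta$ is unknown, and
\[
\theta\in\Theta=\prod_i[-\Delta_i,\Delta_i].
\]
The midpoints $r_i$, noise levels $\sigma_i>0$, and ranges $\Delta_i\in[0,\sigma_i]$ are known. For rewards in $[0,1]$ with no prior information, $r_i=\sigma_i=\Delta_i=1/2$.

Preferences are given by a matrix $A\in\RR^{m\times N}$ with $m\geq1$, a closed convex set $\mathcal C\subseteq\RR^m$, and a continuous concave function $W$ on $\mathcal C$, all known. The feasible set $Z$ consists of the policies with $Az\in\mathcal C$, and we assume it is nonempty. Utility is
\[
U_\theta(z)=\langle r+\theta,z\rangle+W(Az).
\]
The spending-parity problem of~\cite{source} is the case
\begin{equation}\label{eq:parity}
\sum_i c_iz_i\le b,\qquad
W(Az)=-\sum_{g\in\mathcal G}\lambda_g\Big|\EE[c(X,\pi(X))\mid X\text{ is in group }g]-\EE[c(X,\pi(X))]\Big|,
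\end{equation}
with weights $\lambda_g\ge0$ and $m=|\mathcal G|+1$. Groups may overlap.

For any $\theta\in\RR^N$, let $F(\theta)=\max_{z\in Z}U_\theta(z)$ and $\gap_\theta(z)=F(\theta)-U_\theta(z)$. A policy $z\in Z$ is \emph{$\eps$-optimal for $\theta$} if $\gap_\theta(z)\le\eps$. For a distribution $\nu$ on $Z$, we write $\gap_\theta(\nu)=\EE_\nu\gap_\theta(z)$.

An experiment observes cells one at a time, chosen adaptively and possibly at random. It stops almost surely and returns some $\hat z\in Z$. When clients arrive at random, it can wait for the context it needs, either by not enrolling the others or by giving them a free action. We consider experiments whose output is $\eps$-optimal with probability at least $1-\delta$ under every admissible reward distribution. The \emph{minimax cost} $\Cost(\eps,\delta)$ is the infimum, over these experiments, of the worst-case expected total price paid.

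\subsection{Comparing Two Policies}

Suppose two policies differ by a vector $v$. With $n_i$ observations, the error bar on cell $i$ is $\err_i=\min\{\Delta_i,\sigma_i/\sqrt{n_i}\}$, where $\err_i=\Delta_i$ if $n_i=0$. The cheapest way to bring the summed error down to $\eps$ costs
\[
K(v,\eps)=\inf\Big\{\sum_ic_in_i\;:\;n\in[0,\infty)^N,\ \sum_i|v_i|\err_i\le\eps\Big\}.
\]
Our complexity measure, at scale $s>0$, is
\begin{equation}\label{eq:Q}
Q_s(\eps)=\sup\big\{K(z-z',\eps/s)\;:\;z,z'\text{ are both $\eps$-optimal for some }\theta\in s\Theta\big\}.
\end{equation}
Thus $Q_1$ is the cost of the hardest comparison between two policies that could be near-optimal together. The quantity $Q_s$ is $Q_1$ for the instance in which every $\Delta_i$ and $\sigma_i$ is multiplied by $s$.

It will help to convert money into utility at an exchange rate $\tau>0$. Define
\[
\phi_i(w)=\min\big\{\Delta_iw,\ (\tau c_i\sigma_i^2)^{1/3}w^{2/3}\big\},
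\qquad S_\tau(v)=\sum_i\phi_i(|v_i|).
\]
Each $\phi_i$ is concave, nondecreasing and subadditive on $[0,\infty)$.

\begin{lemma}\label{lem:price}
\textup{(a)} $S_\tau(v)\le\eps+\tau K(v,\eps)$. \quad
\textup{(b)} If $S_\tau(v)<\eps$, then $K(v,\eps)\le\eps/\tau$.
\end{lemma}

\begin{proof}
Write $w=|v_i|$. For $n_i>0$,
\[
w\sigma_i/\sqrt{n_i}+\tau c_in_i\ge(w\sigma_i/\sqrt{n_i})^{2/3}(\tau c_in_i)^{1/3}=(\tau c_i\sigma_i^2)^{1/3}w^{2/3}.
\]
Hence $w\err_i+\tau c_in_i\ge\phi_i(w)$ for all $n_i\ge0$, which gives (a).

For (b), consider a cell with $c_i>0$. Take $n_i=0$ if $\phi_i(w)=\Delta_iw$, and $n_i=(w\sigma_i/(\tau c_i))^{2/3}$ otherwise. Then $w\err_i$ and $\tau c_in_i$ are both at most $\phi_i(w)$. The error from free cells can be made arbitrarily small.
\end{proof}

\section{Cost Bounds on Learning Optimal Policies}\label{sec:bounds}

The theorems in this section are proved in Appendix~\ref{app:proofs}.

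\subsection{General Ranges and Preferences}

\begin{theorem}[Minimax Cost]\label{thm:main}
There is a universal constant $C$ such that, in the setting of Section~\ref{sec:setup}, for every $\eps>0$ and $0<\delta\le1/100$,
\[
Q_{1/s}(\eps)\ \le\ \Cost(\eps,\delta)\ \le\ Q_s(\eps)\log(1/\delta),\qquad\text{where } s=Cm^5.
\]
If $\max_ip_i\Delta_i\le\eps/(Cm^3)$, the same bounds hold with $s=C$.
\end{theorem}

Each ingredient of the problem has a distinct role in Eq.~\eqref{eq:Q}. The context probabilities, budget and preferences determine how far apart two near-optimal policies can be. Prices determine how observations should be divided among the cells where those policies differ. Ranges restrict which policies can be near-optimal, and allow a rare or expensive cell to go unobserved. This last effect is the one anticipated in~\cite[Section 5.2]{source}.

The two bounds can be far apart for an instance near a threshold, such as one whose ranges only just determine the optimal policy. In a common case, however, the rescaling amounts to a change in the accuracy and the parity weights. Say that the ranges are \emph{centered} if $r_i$ depends only on the context. This includes rewards in $[0,1]$ with no prior information.

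\begin{corollary}\label{cor:parity}
For the problem in Eq.~\eqref{eq:parity} with centered ranges, and with $\eps$, $\delta$ and $s$ as in Theorem~\ref{thm:main},
\[
Q_1(s\eps;\,s\lambda)\ \le\ \Cost(\eps,\delta;\,\lambda)\ \le\ Q_1(\eps/s;\,\lambda/s)\log(1/\delta).
\]
\end{corollary}

\begin{proof}
The term $\langle r,z\rangle$ is the same for all policies. Apart from that term, the utility for $(s\theta,\lambda)$ is $s$ times the utility for $(\theta,\lambda/s)$. So $Q_s(\eps;\lambda)=Q_1(\eps/s;\lambda/s)$ for every $s>0$.
\end{proof}

Some polynomial dependence on $m$ is necessary in Theorem~\ref{thm:main}. Take $m$ equally likely contexts, each with a free action of known mean and an action of price $1$ with an unknown reward in $[0,1]$. Let all midpoints be $1/2$, and require equal spending in all contexts. Only the average effect then matters, so $\Cost(\eps,1/100)=O(1/\eps^2)$. But $Q_{1/s}(\eps)\ge m/(4s^2\eps^2)$ for small $\eps$, so $s$ must be at least of order $\sqrt m$.

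\subsection{The Added Cost of Parity}

We now compare learning with and without preferences. Let $Z_b$ be the set of policies with $\sum_ic_iz_i\le b$, and define
\[
\bar Q(\eps)=\sup_{z\in Z_b}K(z,\eps).
\]

\begin{theorem}[Budgets and Parity]\label{thm:free}
Suppose every context has an action of price zero. There is a universal constant $C$ such that, for $\eps>0$ and $0<\delta\le1/100$:
\begin{enumerate}
\item[\textup{(a)}] If $Z\subseteq Z_b$, then $\Cost(\eps,\delta)\le\bar Q(\eps/C)\log(1/\delta)$, for any $m$, $W$ and $r$.
\item[\textup{(b)}] If $Z=Z_b$, $W=0$, and the ranges are centered, then $\Cost(\eps,\delta)\ge\bar Q(C\eps)$.
\end{enumerate}
\end{theorem}

Write $\Cost_0$ for the cost of plain reward maximization in part (b). With centered ranges and a free action, every problem in part (a) therefore satisfies
\[
\Cost(\eps,\delta)\le\Cost_0(\eps/C^2,\,1/100)\,\log(1/\delta).
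\]
This compares the two minimax costs themselves, uniformly over the number, sizes and overlaps of the groups and over the parity weights.

The comparison can fail for ranges that are not centered. Suppose one group is known to benefit most and can absorb the whole budget. Reward maximization then needs no experiment, while parity may force the agency to learn which action suits another group.

By Lemma~\ref{lem:price}, $\bar Q$ can be evaluated, up to constant factors in cost and accuracy, by maximizing the concave function $S_\tau$ over $Z_b$ and searching over $\tau$. Dropping the ranges from $K$ and applying H\"older's inequality also gives
\begin{equation}\label{eq:closed}
\bar Q(\eps)\le\frac1{\eps^2}\Big(\max_{z\in Z_b}\sum_i(c_i\sigma_i^2)^{1/3}z_i^{2/3}\Big)^3.
\end{equation}
Equality holds if, at some maximizer $z$, we have $\eps<z_i\Delta_i$ for every cell with $c_iz_i>0$, since each such cell must then have $\err_i<\Delta_i$. In the example of Section~\ref{sec:example}, the right-hand side is $nc\beta^2/(4\eps^2)$.

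A second use of H\"older's inequality gives $\sum_i(c_iz_i)^{1/3}z_i^{1/3}\le(bN)^{1/3}$. So for rewards in $[0,1]$, a pilot costing $O(bN\log(1/\delta)/\eps^2)$ suffices in part (a), however expensive the individual actions are.

\section{Adaptively Spending the Experimental Budget}\label{sec:alg}

The hardest pair in Eq.~\eqref{eq:Q} is not necessarily the pair that matters for the true $\theta$. Our experiment must therefore find out where near-optimal policies disagree as it collects data. It maintains a score function $G$ on $Z$ and a mixture $\nu$ of high-scoring policies. It observes the cells where that mixture departs from an \emph{anchor}, which is the policy it recommended at the end of the previous stage.

Stages are indexed by $\ell$, which counts down to $0$. Stage $\ell$ has accuracy $\eps_\ell=2^\ell\eps/6$ and exchange rate $\tau_\ell$. Given the anchor $z^a$, each cell $i$ yields two features,
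\[
(z_i-z_i^a)_+\quad\text{with sign }+1,\qquad (z_i^a-z_i)_+\quad\text{with sign }-1.
\]
We denote the $2N$ features by $u_j(\cdot)$. Feature $j$ inherits $c_j$, $\sigma_j$, $\Delta_j$, $r_j$ and $\phi_j$ from its cell, with $\tau=\tau_\ell$. Disagreement with the anchor earns the bonus
\[
\Psi(\nu)=6\sum_j\phi_j\big(\EE_\nu u_j(z)\big).
\]
Algorithm~\ref{alg} assumes positive prices; zero prices are replaced by sufficiently small positive ones. The starting stage $\ell_{\max}$ and step size $\gamma$ are specified in Appendix~\ref{app:alg}. We write $\gamma'=\gamma/(1-\gamma)$ and $k=\log(1/\delta)$.

\begin{algorithm}[h]
\caption{Cost-aware policy learning.}\label{alg}
\begin{algorithmic}[1]
\State Set $G\gets U_0$, the utility at $\theta=0$, and let $\hat z$ be any feasible policy
\For{$\ell=\ell_{\max},\dots,0$}
\State Set $z^a\gets\hat z$, and form the features $u_j(\cdot)$ and the bonus $\Psi$
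\For{$\lceil4/\gamma\rceil$ steps}
\State Find $\nu$ maximizing $\EE_\nu G+\Psi(\nu)$, and put $u_j=\EE_\nu u_j(z)$
\State Call $j$ \emph{active} if $\phi_j(u_j)<\Delta_ju_j$
\State For active $j$, put $d_j=(\tau_\ell c_j\sigma_j^2/u_j)^{1/3}$ and $n_j=12k\sigma_j^2/d_j^2$
\State Set $\hat e\gets0$, and select at most one active feature, choosing $j$ with probability $\gamma'n_j$
\State If $j$ is selected, observe a reward $Y$ in its cell and set $\hat e_j\gets\operatorname{sign}(j)(Y-r_j)/n_j$
\State Set $G\gets(1-\gamma)\big(G+\sum_j\hat e_ju_j(\cdot)\big)+\gamma U_0$
\State Find $\nu'$ maximizing $\EE_{\nu'}G+\Psi(\nu')$, and set $\hat z\gets(1-\gamma)\hat z+\gamma\,\EE_{\nu'}z$
\EndFor
\EndFor
\State \Return $\hat z$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $0<\tau_0\le\tau_1\le\cdots$ and $0<\delta\le1/100$. Suppose that for every $\ell\ge0$, every $\theta\in\Theta$, every $z^*$ optimal for $\theta$, and every distribution $\nu$ on $Z$,
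\begin{equation}\label{eq:spread}
S_{\tau_\ell}\big(\EE_\nu|z-z^*|\big)\le\frac{\eps_\ell+\gap_\theta(\nu)}{800},
\end{equation}
where the absolute value is coordinatewise. Then Algorithm~\ref{alg} returns an $\eps$-optimal policy with probability at least $1-\delta$, at expected cost at most $108\log(1/\delta)\sum_{\ell\ge0}\eps_\ell/\tau_\ell$.
\end{proposition}

To obtain Theorem~\ref{thm:main}, we show that Eq.~\eqref{eq:spread} can fail in only two ways. Either one cell is pivotal, or, for some nearby rewards, many cells are exactly tied (Appendix~\ref{app:structure}). Each case produces an expensive pair of policies, and each forces every adaptive experiment to spend (Appendix~\ref{app:lower}).

\section{Discussion}\label{sec:discussion}

For bounded tabular rewards, the cost of learning an equitable policy is governed by how far apart two near-optimal policies can be, measured in the price of comparing them. With centered ranges and a free action, an agency that has budgeted for reward maximization at a constant multiple of its target accuracy can also afford to learn a policy with spending parity.

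Several limits remain. We do not treat the linear and logistic reward models of~\cite{source}, or parity in outcomes, which must itself be estimated. Our lower bounds do not grow as $\delta$ shrinks, so the exact dependence on confidence is open. The constants are large, and the exponent of $m$ is not optimized. We count money but not the time spent waiting for clients. Finally, Algorithm~\ref{alg} optimizes over mixtures of policies, and we do not claim that it runs in polynomial time. For Theorem~\ref{thm:free}, a simpler version suffices, in which each step maximizes a concave function over $Z$ (Appendix~\ref{app:proofs}).

\appendix
\section*{Appendices}

\section{Pivots and Ties}\label{app:structure}

Let $M_0=C_0m^3$ and $M=128M_0$, where $C_0\ge1$ is a universal constant chosen in Appendix~\ref{app:lower}. We write $\unit_i$ for the $i$-th unit vector.

\paragraph{Moving within a tie.}
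Fix a policy $z$ that is optimal for $\theta$. Put $\pi_i=z_i/p_i$ and $q_i=\min\{\pi_i,1-\pi_i\}$. A set $I$ of cells with $q_i>0$ is \emph{movable} if its part $I_x$ in each context is either a single cell with $\pi_i>1/2$, or a set with $\sum_{i\in I_x}\pi_i\le1/2$. In both cases $\sum_{i\in I_x}q_i\le1/2$.

The \emph{level} of a policy $z'$ at $i\in I$ is $y_i(z')=z_i'/p_i$ if $\pi_i\le1/2$, and $y_i(z')=1-z_i'/p_i$ otherwise. Levels lie in $[0,1]$, and $z$ has levels $q$.

Suppose $y\in\RR_+^I$ satisfies $\sum_{i\in I_x}y_i\le1$ for all $x$. Let $z(y)$ be the policy with levels $y$ that divides the remaining probability in each context among the cells outside $I$, in the same proportions as $z$. This map is affine, $z(q)=z$, and $z(y)$ vanishes wherever $z$ does. In particular, $A(z(y)-z)=\sum_{i\in I}(y_i-q_i)f_i$ for some vectors $f_i\in\RR^m$. Define
\[
\mathcal Y=\Big\{y\in\RR_+^I:\ \sum_{i\in I_x}y_i\le1\text{ for all }x,\quad\sum_{i\in I}(y_i-q_i)f_i=0\Big\}.
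\]
For every $y\in\mathcal Y$, the policy $z(y)$ is optimal for $\theta$. Indeed, $Az$ is constant on the line through $z(y)$ and $z$, so $U_\theta$ is affine on it. The line remains feasible slightly beyond $z$, so optimality of $z$ makes $U_\theta$ constant on it.

\paragraph{Obstructions.}
An \emph{obstruction} of size $J>0$, price $B>0$ and radius $\rho$ consists of a point $\theta\in\rho\Theta$ and one of the following.
\begin{itemize}
\item A \emph{pivot} is a cell $i$ and a step $0<d\le\rho\Delta_i$ with
\[
F(\theta+d\unit_i)+F(\theta-d\unit_i)-2F(\theta)\ge J,\qquad c_i\sigma_i^2/d^2\ge B.
\]
\item A \emph{tie} is a policy $z$ optimal for $\theta$, a movable set $I$, and steps $0<d_i\le\rho\Delta_i$ for $i\in I$. Define the gains $g_i=p_id_i$, the weights $h_i=g_iq_i$, and $H=\sum_{i\in I}h_i$. We require $c_i\sigma_i^2/d_i^2\ge Bh_i/H$ for all $i\in I$, and at least one of
\[
\text{(T1)}\ \ \max_ih_i\le H/M\text{ and }H\ge MJ,\qquad
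\text{(T2)}\ \ \max_ig_i\le H/M\text{ and }H\ge100J.
\]
\end{itemize}
Every tie has $\max_ih_i\le H/M$ and $H\ge100J$.

\begin{lemma}\label{lem:dichotomy}
Let $z^*$ be optimal for $\theta\in t\Theta$, and let $\nu$ be a distribution on $Z$. Put $w=\EE_\nu|z-z^*|$, and suppose $S=S_\tau(w)>0$. Take $\kappa=M$; if $\max_ip_i\Delta_i\le S/(16M)$, one may instead take $\kappa=100$. Let $L>0$ and $J=LS/(16\kappa)$. If $\gap_\theta(\nu)\le J$, there is an obstruction of size $J$, price $J/(L^3\tau)$ and radius $t+2L$.
\end{lemma}

\begin{proof}
Put $\alpha_i=L\phi_i(w_i)$, so that $\sum_i\alpha_i=LS=16\kappa J$. We consider only cells with $\alpha_i>0$, and put $\beta_i=\alpha_i/w_i$. By the definition of $\phi_i$,
\begin{equation}\label{eq:beta}
\beta_i\le L\Delta_i,\qquad c_i\sigma_i^2/\beta_i^2\ge\alpha_i/(L^3\tau).
\end{equation}

Suppose first that $\alpha_i\ge2J$ for some $i$. Given $z\in Z$, evaluate one of $z,z^*$ at $\theta+\beta_i\unit_i$ and the other at $\theta-\beta_i\unit_i$. The better assignment shows that
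\[
F(\theta+\beta_i\unit_i)+F(\theta-\beta_i\unit_i)-2F(\theta)\ge\beta_i|z_i-z_i^*|-\gap_\theta(z).
\]
The right-hand side has $\nu$-average at least $\alpha_i-J\ge J$. With Eq.~\eqref{eq:beta}, this gives a pivot.

Now suppose $\alpha_i<2J$ for all $i$. Consider the finite concave function
\[
\Gamma(z)=\sum_i\min\{\alpha_i,\ 2\beta_iz_i,\ 2\beta_i(p_i-z_i)\}.
\]
The policy $\bar z=(z^*+\EE_\nu z)/2$ has gap at most $J/2$. Since $|z_i-z_i^*|$ is at most both $z_i+z_i^*$ and $2p_i-z_i-z_i^*$, we have $\min\{\bar z_i,p_i-\bar z_i\}\ge w_i/2$. Hence $\Gamma(\bar z)=LS$.

Let $z^\circ$ maximize $U_\theta+\Gamma$ over $Z$. Then $\Gamma(z^\circ)\ge LS-J/2\ge LS/2$. By the sum rule for supergradients, $z^\circ$ is optimal for $\theta+v$, for some supergradient $v$ of $\Gamma$. We have $|v_i|\le2L\Delta_i$, so $\theta+v\in(t+2L)\Theta$.

Define $\pi$ and $q$ from $z^\circ$, and let $h_i$ be the $i$-th term of $\Gamma(z^\circ)$. In each context, the cells with $h_i>0$ split into at most four movable classes. One holds the cell with $\pi_i>1/2$, if there is one. For the others, start from singletons and merge classes while their total probability stays at most $1/2$. At most three remain, since four would have total probability above $1$.

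Choosing the heaviest class in each context gives a movable set $I$ with weight $H\ge LS/8=2\kappa J$. Put $d_i=h_i/(p_iq_i)\le2\beta_i$. By Eq.~\eqref{eq:beta}, and since $H\ge4J$,
\[
\frac{c_i\sigma_i^2}{d_i^2}\ge\frac{h_i}{4L^3\tau}\ge\frac{J}{L^3\tau}\cdot\frac{h_i}H.
\]
If $\kappa=M$, then $h_i<2J\le H/M$, so (T1) holds. If $\kappa=100$, then $g_i\le2Lp_i\Delta_i\le LS/(8M)\le H/M$, so (T2) holds.
\end{proof}

The next lemma turns an obstruction into a pair of policies. Its factor $J/\eps$ is what will make the costs of the stages sum geometrically.

\begin{lemma}\label{lem:pair}
If there is an obstruction of size $J\ge4\eps$, price $B$ and radius at most $s/2$, then $Q_s(\eps)\ge s^2BJ/(8\eps)$.
\end{lemma}

\begin{proof}
\emph{Pivots.} Let $R=\lfloor\sqrt{J/(2\eps)}\rfloor\ge1$, so that $R^2\ge J/(8\eps)$. For $t\in[-d,d]$, let $z^t$ be optimal for $\theta+t\unit_i\in s\Theta$. Since $F(\theta+t\unit_i)-F(\theta)\le tz_i^t$, we have $z_i^d-z_i^{-d}\ge J/d$.

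Cut $[-d,d]$ into $2R$ equal intervals. One of them, $[t,t']$, has
\[
\omega:=z_i^{t'}-z_i^t\ge J/(2Rd)\ge\eps R/d.
\]
At $\theta+t\unit_i$, the policy $z^{t'}$ has gap at most $\omega d/R$. Move from $z^t$ a fraction $\eps R/(\omega d)\le1$ of the way to $z^{t'}$. By concavity, the resulting policy is $\eps$-optimal for $\theta+t\unit_i$, and it differs from $z^t$ by $\eps R/d$ in cell $i$.

Any design that compares this pair to accuracy $\eps/s$ has $\err_i\le d/(sR)<\Delta_i$. It therefore costs at least $s^2R^2c_i\sigma_i^2/d^2\ge s^2BJ/(8\eps)$.

\emph{Ties.} The polytope $\{y\in\prod_{i\in I}[0,2q_i]:\sum_i(y_i-q_i)f_i=0\}$ contains $q$ and lies in $\mathcal Y$. At a vertex $y$, all but at most $m$ coordinates satisfy $|y_i-q_i|=q_i$. Those coordinates have total weight at least $H-mH/M\ge H/2$. On each of them, the optimal policies $z$ and $z(y)$ differ by $h_i/d_i$.

Consider any design that compares this pair to accuracy $\eps/s$. By Markov's inequality, cells of total weight at least $H/4$ have $\err_i\le4\eps d_i/(sH)<\Delta_i$. The design therefore costs at least $(B/4)(sH/4\eps)^2$. This exceeds $s^2BJ/(8\eps)$, because $H\ge100J$ and $J\ge\eps$.
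\end{proof}

\section{Lower Bounds for Adaptive Experiments}\label{app:lower}

\begin{lemma}\label{lem:lower}
If there is an obstruction of size $J\ge4\eps$, price $B$ and radius at most $1/4$, then $\Cost(\eps,1/100)\ge B/10^4$.
\end{lemma}

\begin{proof}
Suppose an experiment succeeds with probability at least $0.99$, and has expected cost at most $B/10^4$, under every admissible distribution. We use rewards taking the two values $r_i\pm\sigma_i$, with parameters in $\Theta/2$.

Let $N_i$ count the observations of cell $i$. Suppose $\theta$ and $\theta'$ differ only in that cell. The KL divergence between the laws of the whole experiment is $\EE_\theta N_i$ times that of one observation; see, for example,~\cite{kaufmann}. The latter is at most the $\chi^2$ divergence, which is at most $\frac43(\theta_i-\theta_i')^2/\sigma_i^2$. By Pinsker's inequality, the total variation distance satisfies
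\begin{equation}\label{eq:tv}
\operatorname{TV}(\PP_\theta,\PP_{\theta'})\le|\theta_i-\theta_i'|\sqrt{\EE_\theta N_i}\,/\sigma_i.
\end{equation}

\paragraph{Pivots.}
The gaps of any policy at $\theta+d\unit_i$ and $\theta-d\unit_i$ sum to at least $J>2\eps$. No output is correct for both, so the total variation distance is at least $0.98$. By Eq.~\eqref{eq:tv}, the expected cost is at least $0.24B$, a contradiction.

\paragraph{Ties: setup.}
For $\zeta\in[-1,1]^I$, perturb each $\theta_i$ with $i\in I$ by $d_i\zeta_i$ if $\pi_i\le1/2$, and by $-d_i\zeta_i$ otherwise. Up to an additive constant, this adds $V_\zeta(y(z'))$ to the utility of each policy $z'$, where
\[
V_\zeta(y)=\sum_{i\in I}g_i\zeta_iy_i.
\]
Let $\hat y$ be the levels of the output. Each $z(y)$ with $y\in\mathcal Y$ is optimal for $\theta$, so success under $\zeta$ implies
\begin{equation}\label{eq:success}
V_\zeta(\hat y)\ge V_\zeta(y)-\eps\qquad\text{for all }y\in\mathcal Y.
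\end{equation}
Put $N_i'=d_i^2N_i/\sigma_i^2$. Under every $\zeta$, our assumption on the cost gives
\begin{equation}\label{eq:info}
\sum_{i\in I}h_i\,\EE N_i'\le H/10^4.
\end{equation}

We need a way to raise chosen levels while keeping $Az$ fixed. On the span of the $f_i$, the function $\mu\mapsto\sum_iq_i|\langle f_i,\mu\rangle|$ is a norm. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors in which each coordinate of any vector is at most its norm in absolute value. Let $\mu_1,\dots,\mu_{m'}$, with $m'\le m$, be such a basis.

For $f$ in the span, define $\|f\|=\sum_l|\langle f,\mu_l\rangle|$. Then $\langle f,\mu\rangle\le\|f\|\sum_iq_i|\langle f_i,\mu\rangle|$ for all $\mu$. By the separating hyperplane theorem,
\begin{equation}\label{eq:repair}
f=\sum_{i\in I}t_iq_if_i\qquad\text{for some $t$ with }\max_i|t_i|\le\|f\|.
\end{equation}

Also $\sum_iq_i\|f_i\|=m'\le m$. Hence the cells satisfying
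\begin{equation}\label{eq:good}
\|f_i\|\le2mg_i/H
\end{equation}
have total weight at least $H/2$. Call such a cell \emph{fine} if $g_i\le H/M_0$, and \emph{coarse} otherwise. One of these two classes, $I'$, has weight $H'\ge H/4$. From now on, $\zeta_i=0$ outside $I'$.

\paragraph{Ties: fine cells.}
For $i\in I'$, draw independent Bernoulli variables $\xi_i$ with means $q_i$, and put $\zeta_i=\xi_i-q_i$. Let $\chi_i$ indicate that $i$ is the only cell of $I'$ in its context with $\xi_i=1$. Set $\chi_i=0$ outside $I'$, and put
\[
\tilde\chi=\chi-\EE\chi,\qquad f=\sum_i\tilde\chi_if_i.
\]
Contexts are independent, and at most one $\chi_i$ is nonzero in each. By Eq.~\eqref{eq:good},
\[
\EE\langle f,\mu_l\rangle^2\le\sum_{i\in I'}q_i\langle f_i,\mu_l\rangle^2\le2m/M_0.
\]
It follows that $\EE\|f\|\le m\sqrt{2m/M_0}=\sqrt{2/C_0}$.

Take $t$ from Eq.~\eqref{eq:repair}, and set $y_i=q_i+(\tilde\chi_i-t_iq_i)/4$. If $\|f\|\le1$, then $y\ge0$, and its sum in each context is at most $1/2+1/4+1/8$. In that case $y\in\mathcal Y$. Moreover,
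\[
V_\zeta(y)\ge\Lambda-\frac{\|f\|}8\sum_ig_i|\zeta_i|,
\qquad\text{where }\Lambda=\sum_{i\in I'}g_i\zeta_i(q_i+\tilde\chi_i/4).
\]

For $i\in I'_x$, we have $\EE[\zeta_i\tilde\chi_i]=q_i\prod_{j\in I'_x}(1-q_j)\ge q_i/2$. Thus $\EE\Lambda\ge H'/8$. Next, $\EE\sum_ig_i|\zeta_i|\le2H'$, and
\[
\operatorname{Var}\Lambda\le\sum_x\EE\Big(\sum_{i\in I'_x}g_i|\zeta_i|\Big)^2
\le\sum_x\Big[\sum_{i\in I'_x}g_ih_i+4\Big(\sum_{i\in I'_x}h_i\Big)^2\Big]
\le\frac{3HH'}{M_0}\le\frac{12H'^2}{C_0}.
\]
Here we used $\sum_{i\in I'_x}h_i\le H/(2M_0)$. Apply Markov's inequality to $\|f\|$ and to $\sum_ig_i|\zeta_i|$, and Chebyshev's inequality to $\Lambda$. For a sufficiently large universal $C_0$, with probability at least $0.99$ we have both $y\in\mathcal Y$ and $V_\zeta(y)\ge H'/10$.

Since $\eps\le H/400\le H'/100$, Eq.~\eqref{eq:success} gives $V_\zeta(\hat y)\ge0.09H'$ with probability at least $0.98$. We always have $V_\zeta(\hat y)\ge-H'$. Hence $\EE V_\zeta(\hat y)\ge0.06H'$.

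On the other hand, condition on the other coordinates of $\xi$, apply Eq.~\eqref{eq:tv}, and use Jensen's inequality. This gives
\begin{align*}
\EE[\zeta_i\hat y_i]&=q_i(1-q_i)\big(\EE[\hat y_i\mid\xi_i=1]-\EE[\hat y_i\mid\xi_i=0]\big)\\
&\le q_i(1-q_i)\sqrt{\EE[N_i'\mid\xi_i=0]}\ \le\ q_i\sqrt{\EE N_i'}.
\end{align*}
By Cauchy--Schwarz and Eq.~\eqref{eq:info}, $\EE V_\zeta(\hat y)\le\sqrt{H'H/10^4}\le0.02H'$, a contradiction.

\paragraph{Ties: coarse cells.}
There are no coarse cells under (T2). So (T1) holds, and $\eps\le H/M$. Put $\omega_i=h_i/H'\le4/M$ on $I'$, and $\omega_i=0$ elsewhere. Then $\sum_i\omega_i=1$ and $\sum_i\omega_ih_i\le H/M$. We compare the perturbation $\zeta^0=-\omega$ with the alternatives $\zeta^i=\unit_i-\omega$ for $i\in I'$. Let $E_i$ be the event that $g_i\hat y_i\ge8H/M$.

Under $\zeta^0$, apply Eq.~\eqref{eq:success} with $y=q$. Success implies $\sum_i\omega_ig_i\hat y_i\le2H/M$, and therefore
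\[
\sum_i\omega_i\PP_{\zeta^0}(E_i)\le0.25+0.01.
\]

Under $\zeta^i$, let $\beta=H/(4M_0g_i)<1/4$. By Eq.~\eqref{eq:good}, $\|\beta f_i\|\le m/(2M_0)\le1/2$. Take $t$ from Eq.~\eqref{eq:repair} for $f=\beta f_i$, and set $y_j=(1-t_j)q_j+\beta\mathbf 1\{j=i\}$. Its sum in each context is at most $3/4+1/4$, so $y\in\mathcal Y$. Also,
\[
V_{\zeta^i}(y)\ge(1-\omega_i)g_i\beta-\frac32\sum_j\omega_jh_j\ge\frac{16H}M-\frac{3H}{2M}.
\]
Since $V_{\zeta^i}(\hat y)\le g_i\hat y_i$, success implies $E_i$. Thus $\PP_{\zeta^i}(E_i)\ge0.99$. By Eqs.~\eqref{eq:tv} and~\eqref{eq:info},
\[
0.73\le\sum_i\omega_i\sqrt{\EE_{\zeta^0}N_i'}\le\sqrt{H/(10^4H')}\le0.02,
\]
a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:alg}}\label{app:alg}

\paragraph{Parameters.}
Let $\Omega=\max_ZU_0-\min_ZU_0+6\sum_ip_i\Delta_i$, and choose $\ell_{\max}$ with $\eps_{\ell_{\max}}\ge2\Omega$. Raise any zero prices to a positive value so small that, for $\ell\le\ell_{\max}$, Eq.~\eqref{eq:spread} holds with $1/800$ replaced by $\eta=1/400$. This can only overstate the cost.

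Choose $\gamma\le1/4$ so that $\gamma'\sum_j12k\sigma_j^2(\tau_0c_j\sigma_j^2)^{-2/3}\le1$. As $u_j\le1$, the selection probabilities then sum to at most one. The maximizers in the algorithm exist, because the vectors $(\EE_\nu G,\EE_\nu u(z))$ form a compact convex set.

Fix the true $\theta$ and an optimal $z^*$, and write $\gap=\gap_\theta$. Let $\theta_j$ be the sign of feature $j$ times the parameter of its cell. Then $U_\theta=U_0+\sum_j\theta_ju_j(\cdot)$ up to an additive constant. We track
\[
X=\max_\nu\{\EE_\nu G+\Psi(\nu)\}-G(z^*)\ge0,\qquad P=X+\tfrac12\gap(\hat z).
\]
Consider one step, and use primes for the values after it. Put $u_j^*=u_j(z^*)$ and $u_j'=\EE_{\nu'}u_j(z)$.

\paragraph{Optimality of $\nu$.}
Extend $\phi_j$ by $\Delta_jw$ for $w<0$, so that it is finite and concave on $\RR$. There are supergradients $\psi_j$ of $6\phi_j$ at $u_j$ such that $\nu$ maximizes the expectation of $G+\sum_j\psi_ju_j(\cdot)$. For active $j$, we have $\phi_j(u_j)=d_ju_j$, $\psi_j=4d_j$, and $d_j<\Delta_j\le\sigma_j$. For inactive $j$, we have $\psi_j\ge4\Delta_j$.

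Comparing $\nu$ with the point mass at $z^*$ gives $X\ge\sum_j[6\phi_j(u_j)-\psi_ju_j+\psi_ju_j^*]$. Since $6\phi_j(u_j)\ge\psi_ju_j$ by concavity,
\begin{equation}\label{eq:X}
X\ge\sum_{j\text{ active}}d_j(2u_j+4u_j^*)+4\sum_{j\text{ inactive}}\Delta_ju_j^*.
\end{equation}
Comparing $\nu$ with $\nu'$ gives $\EE_{\nu'}G+\Psi(\nu')-G(z^*)\le X-\sum_jD_j$, where
\[
D_j=6\phi_j(u_j)+\psi_j(u_j'-u_j)-6\phi_j(u_j')\ge0.
\]

Put $e_j=\hat e_j-\gamma'\theta_j$. Up to an additive constant, $G'=(1-\gamma)(G+\sum_je_ju_j(\cdot))+\gamma U_\theta$. Therefore
\begin{equation}\label{eq:step}
X'\le(1-\gamma)\Big[X+\sum_j\big(e_j(u_j'-u_j^*)-D_j\big)\Big]+\gamma\big[\Psi(\nu')-\gap(\nu')\big].
\end{equation}

\paragraph{Inactive features.}
Here $|e_j|\le\gamma'\Delta_j$. We have both $D_j\ge0$ and $D_j\ge4\Delta_ju_j'-6\phi_j(u_j')$, so $D_j$ is at least $\gamma'/4$ times the latter expression. By Eq.~\eqref{eq:X}, the inactive terms of the sum in Eq.~\eqref{eq:step} total at most $\gamma'(\Psi(\nu')+X)/4$.

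\paragraph{Active features.}
Conditional on the past, and using $\gamma'n_j\le1$,
\[
\EE e_j=0,\qquad|e_j|\le\frac{2\sigma_j}{n_j}\le\frac{d_j}{6k},\qquad\EE e_j^2\le\frac{\gamma'\sigma_j^2}{n_j}=\frac{\gamma'd_j^2}{12k}.
\]
Let $\beta=e_j/(4d_j)$ and $t=u_j'/u_j$. Then $|\beta|\le1/4$ and $\phi_j(u_j')\le d_ju_jt^{2/3}$, so
\begin{align*}
e_j(u_j'-u_j)-D_j&\le d_ju_j\big[6t^{2/3}-4(1-\beta)t-2-4\beta\big]\\
&\le2d_ju_j\big[(1-\beta)^{-2}-1-2\beta\big]\ \le\ 16d_ju_j\beta^2=u_je_j^2/d_j.
\end{align*}
The second inequality maximizes over $t\ge0$. The active terms in Eq.~\eqref{eq:step} thus total at most
\[
R=\sum_{j\text{ active}}\big[e_j(u_j-u_j^*)+u_je_j^2/d_j\big].
\]
We have $|R|\le\sum_{j\text{ active}}|e_j|(2u_j+u_j^*)$. Eq.~\eqref{eq:X} and Minkowski's inequality give, conditional on the past,
\begin{equation}\label{eq:R}
|R|\le\frac X{6k},\qquad\EE R\le\frac{\gamma'X}{24k},\qquad\EE R^2\le\frac{\gamma'X^2}{12k}.
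\end{equation}

\paragraph{Contraction.}
By convexity, $\gap(\hat z')\le(1-\gamma)\gap(\hat z)+\gamma\gap(\nu')$. Combining the bounds so far,
\[
P'\le(1-\gamma)\big(P+R+\gamma'X/4\big)+\gamma\big[\tfrac54\Psi(\nu')-\tfrac12\gap(\nu')\big].
\]
By subadditivity and Eq.~\eqref{eq:spread}, applied to $\nu'$ and to the point mass at $z^a$,
\begin{equation}\label{eq:Psi}
\Psi(\nu')\le12S_{\tau_\ell}\big(\EE_{\nu'}|z-z^a|\big)\le12\eta\big(2\eps_\ell+\gap(\nu')+\gap(z^a)\big).
\end{equation}
Since $15\eta\le1/2$, the term in square brackets is at most $15\eta(2\eps_\ell+\gap(z^a))$.

If $P=0$, then $P+R+\gamma'X/4=0$. Otherwise, $0\le P+R+\gamma'X/4\le P\exp(R/P+\gamma'/4)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, and $k\geq1$, Eq.~\eqref{eq:R} gives the conditional bound
\[
\EE\exp(kR/P)\le1+\gamma'/24+k\gamma'/12\le\exp(k\gamma'/8).
\]
Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable. As $3\gamma'/8\le\gamma/2$ and $(1-\gamma)e^{\gamma/2}\le1-\gamma/2$, we conclude that
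\begin{equation}\label{eq:contract}
\|P'\|_k\le(1-\gamma/2)\|P\|_k+15\eta\gamma\big(2\eps_\ell+\|\gap(z^a)\|_k\big).
\end{equation}

\paragraph{Stages.}
We claim that stage $\ell$ starts with $\|P\|_k\le3\eps_\ell$ and $\|\gap(z^a)\|_k\le4\eps_\ell$. This holds in the first stage, where $X$ and all gaps are at most $\Omega$. Given the claim, Eq.~\eqref{eq:contract} keeps $\|P\|_k\le3\eps_\ell$ throughout the stage. At its end,
\[
\|P\|_k\le(3e^{-2}+180\eta)\eps_\ell\le\eps_\ell.
\]

On passing from stage $\ell+1$ to stage $\ell$, the new anchor therefore has $\|\gap\|_k\le4\eps_\ell$, and the old anchor has $\|\gap\|_k\le8\eps_\ell$. Lowering the exchange rate cannot raise $\Psi$. Moving the anchor raises $\Psi$, and hence $X$, by at most
\[
12S_{\tau_\ell}(z^a_{\rm new}-z^a_{\rm old})\le12\eta\big(2\eps_\ell+\gap(z^a_{\rm new})+\gap(z^a_{\rm old})\big).
\]
This has norm at most $168\eta\eps_\ell\le\eps_\ell$. So the new stage starts with $\|P\|_k\le\eps_{\ell+1}+\eps_\ell=3\eps_\ell$, which proves the claim.

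At termination, $\|\gap(\hat z)\|_k\le2\eps_0=\eps/3$. By Markov's inequality, the failure probability is at most $3^{-k}\le\delta$.

\paragraph{Cost.}
By Eq.~\eqref{eq:X}, the conditional expected cost of one step is
\[
\gamma'\sum_{j\text{ active}}c_jn_j=\frac{12k\gamma'}{\tau_\ell}\sum_{j\text{ active}}d_ju_j\le\frac{6k\gamma'X}{\tau_\ell}.
\]
Since $\EE X\le3\eps_\ell$ and $\gamma'\lceil4/\gamma\rceil\le6$, stage $\ell$ costs at most $108k\eps_\ell/\tau_\ell$ in expectation. \qed

\section{Proofs for Section~\ref{sec:bounds}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\kappa=M$ in general, and $\kappa=100$ if $\max_ip_i\Delta_i\le\eps/(76800M)$. Both uses of Lemma~\ref{lem:dichotomy} below have $S\ge\eps/4800$, so this choice is allowed. We prove the two bounds whenever $s$ is at least a sufficiently large universal multiple of $\kappa^{3/2}$. Since $M^{3/2}=O(m^5)$, this gives both statements of the theorem.

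\emph{Lower bound.} Suppose $Q_{1/s}(\eps)>B>0$. Choose $z,z'$ that are $\eps$-optimal for some $\theta\in\Theta/s$ and have $K(z-z',s\eps)>B$. Put $\tau=s\eps/B$. By Lemma~\ref{lem:price}(b), $S_\tau(z-z')\ge s\eps$.

Let $\nu$ be uniform on $\{z,z'\}$, and let $z^*$ be optimal for $\theta$. In the notation of Lemma~\ref{lem:dichotomy}, $w\ge|z-z'|/2$. Hence $S\ge s\eps/2$, while $\gap_\theta(\nu)\le\eps$.

Take $L=1/(1000\sqrt\kappa)$. If $s\ge128000\kappa^{3/2}$, then $J=LS/(16\kappa)\ge4\eps$. Lemma~\ref{lem:dichotomy} gives an obstruction of radius $1/s+2L\le1/4$ and price
\[
\frac{S}{16\kappa L^2\tau}\ge\frac{10^6B}{32}\ge10^4B.
\]
By Lemma~\ref{lem:lower}, $\Cost(\eps,\delta)\ge\Cost(\eps,1/100)\ge B$.

\emph{Upper bound.} Let $B>Q_s(\eps)$. Take $L=307200\kappa$, suppose $s\ge36L^{3/2}$, and set
\[
\tau_\ell=\frac{s^2\eps_\ell^2}{\eps L^3B}.
\]
Suppose Eq.~\eqref{eq:spread} fails at some level $\ell$, and let $S$ be its left-hand side. Then
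\[
J=LS/(16\kappa)>24\big(\eps_\ell+\gap_\theta(\nu)\big)\ge4\eps.
\]
Lemma~\ref{lem:dichotomy} gives an obstruction of radius $1+2L\le s/2$. By Lemma~\ref{lem:pair},
\[
Q_s(\eps)\ge\frac{s^2J^2}{8\eps L^3\tau_\ell}>B,
\]
a contradiction. So Proposition~\ref{prop:alg} applies. As $\sum_\ell1/\eps_\ell=12/\eps$, the expected cost is at most $1296kL^3B/s^2\le kB$. Now let $B$ decrease to $Q_s(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(a) Let $s=19200$ and $B>\bar Q(\eps/s)$, and set $\tau_\ell=8^\ell\eps/(sB)$. For $z\in Z_b$, Lemma~\ref{lem:price}(a) gives $S_{\tau_0}(z)\le2\eps/s$. Multiplying $\tau$ by $8$ at most doubles $S_\tau$, so
\begin{equation}\label{eq:global}
S_{\tau_\ell}(z)\le12\eps_\ell/s\qquad\text{for all }z\in Z_b.
\end{equation}
Since $\EE_\nu|z-z^*|\le\EE_\nu z+z^*$ coordinatewise, subadditivity yields Eq.~\eqref{eq:spread}. Proposition~\ref{prop:alg} bounds the cost by $24skB$. Hence $\Cost(\eps,\delta)\le24sk\,\bar Q(\eps/s)$.

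Dividing a design by $t^2\ge1$ multiplies each error bar by at most $t$. It follows that $t^2\bar Q(\eps')\le\bar Q(\eps'/t)$ for all $\eps'>0$, and taking $t^2=24s$ absorbs the leading constant.

(b) Here $m=1$, and every policy in $Z_b$ is optimal for $\theta=0$. Let $z'$ use only free actions. For $z\in Z_b$, the vectors $z$ and $z-z'$ agree on all cells of positive price. The error from free cells can be made arbitrarily small, so for the universal $s$ given by Theorem~\ref{thm:main},
\[
K(z,2s\eps)\le K(z-z',s\eps)\le Q_{1/s}(\eps)\le\Cost(\eps,\delta).
\]
Taking the supremum over $z$ completes the proof.
\end{proof}

In part (a), one may also keep the anchor fixed at the zero vector. Appendix~\ref{app:alg} uses the choice of anchor only in Eq.~\eqref{eq:Psi} and at changes of stage. With $z^a=0$, Eq.~\eqref{eq:global} gives $\Psi\le24\eta\eps_\ell$ directly, even after zero prices are raised slightly, and a change of stage can only lower $\Psi$. The features are then linear on $Z$, so $G$ is concave and $\nu$ can be taken to be a single policy. Each step then maximizes a concave function over $Z$.

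\end{document}
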